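\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\N}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\ps}{p_{\mathrm{succ}}}
\newcommand{\scz}{\operatorname{sc}}
\newcommand{\scf}{\operatorname{sc}_{\mathrm{fb}}}
\newcommand{\Cf}{C^{\mathrm{fb}}}
\newcommand{\wt}{\widetilde}
\begin{document}

\title{Classical feedback and the strong converse exponent\\ of Hadamard channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ding and Wilde showed that the sandwiched R\'enyi bound on the success probability of an entanglement-breaking channel remains valid under classical feedback, and they asked about Hadamard channels. We prove a single-letter bound of the same form for every finite-dimensional Hadamard channel with classical feedback and every R\'enyi order $\alpha\ge2$. It uses a quantity of Petz type in place of the sandwiched one. We then construct Hadamard channels on which feedback attains the Petz-type quantity up to a vanishing error, at any prescribed order $\alpha>1$, while the regularized sandwiched quantity is smaller by an unbounded amount. In one such family, feedback halves the strong converse exponent, up to additive constants, over an arbitrarily long interval of rates. For the universal $1\to2$ cloner in dimension $d$, our bound determines the feedback-assisted capacity to within $0.89/(d+1)$ bits. We do not settle whether feedback can increase the capacity of a Hadamard channel.
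\end{abstract}

\section{Introduction}

A feedback link does surprisingly little for a classical memoryless channel. It does not increase the capacity. At rates above capacity, it does not even change the \emph{strong converse exponent}, the exponential rate at which the best success probability decays \cite{CK}. For quantum channels it is natural to ask which of these facts survive, and for which channels.

Without feedback, the classical capacity of a quantum channel $\N$ is the regularization of its Holevo information $\chi(\N)$. The strong converse is now known for all finite-dimensional channels \cite{CT,BT}. Its exponent is determined by the regularized \emph{sandwiched} $\alpha$-Holevo information $\wt\chi_\alpha$ \cite{WWY,MO,CT}.

Classical feedback can increase the capacity by a large amount \cite{BDSS,SS}, but it cannot do so for an entanglement-breaking (EB) channel \cite{BN}. Ding and Wilde \cite{DW} proved more: every $n$-round feedback protocol of rate $R$ over an EB channel obeys
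\begin{equation}\label{eq:DW}
\ps\le 2^{-n\frac{\alpha-1}{\alpha}\left(R-\wt\chi_\alpha(\N)\right)}
\end{equation}
for every $\alpha>1$. Together with \cite{MO}, this shows that feedback leaves the exponent of an EB channel unchanged. The exponent of the erasure channel is also unchanged \cite{Werasure}.

A \emph{Hadamard channel} is a channel whose complement is EB. Like EB channels, Hadamard channels have additive Holevo information \cite{KMNR}, and the strong converse was proved for the two classes in the same work \cite{WWY}. Ding and Wilde therefore asked whether their result extends to Hadamard channels. Their proof uses the fact that sender and receiver never become entangled. For a Hadamard channel one would like to argue instead that the sender never becomes entangled with the environment. But the receiver's measurement can create such entanglement, and feedback tells the sender about it.

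Several upper bounds on the feedback-assisted capacity apply to all channels \cite{DQSW,DKQSWW,Wformation}. The last of these, based on the entanglement of formation, is tight for flagged mixtures of noiseless and EB channels. For the cloning channel, a basic Hadamard channel, it leaves a gap of at least $1-o(1)$ bits in large dimension. We know of no earlier feedback converse that uses the Hadamard property. In this paper we give one, and we show that \eqref{eq:DW} itself does not extend.

\section{Summary of Results}

Let $V$ be a Stinespring isometry of $\N$ and let $\N^c$ be the corresponding complementary channel. For $\alpha>1$ and a positive definite output state $\sigma$, put
\begin{equation}\label{eq:P}
Z_\alpha(\sigma)=\max_{\rho,\omega}\Tr\!\left[\left(\sigma^{1-\alpha}\otimes\N^c(\omega)^{\alpha-1}\right)V\rho V^\dagger\right],
\qquad
P_\alpha(\N)=\frac1{\alpha-1}\log\inf_{\sigma}Z_\alpha(\sigma),
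\end{equation}
where $\rho$ and $\omega$ range over input states. When $\rho=\omega$ is pure, the trace equals $\Tr[\N(\rho)^\alpha\sigma^{1-\alpha}]$, which defines the Petz R\'enyi relative entropy \cite{Petz}. For a Hadamard channel, $P_2$ is exactly the regularized Petz information radius of order two.

Our results are as follows.
\begin{enumerate}
\item For every Hadamard channel and every $\alpha\ge2$, the bound \eqref{eq:DW} holds with $P_\alpha$ in place of $\wt\chi_\alpha$ (Theorem~\ref{thm:converse}). The proof compares the protocol with a second run in which the sender gets the same feedback but the receiver measures nothing. In that run, sender and environment do stay separable.

\item If the Hadamard channel is also irreducibly covariant, then \eqref{eq:DW} holds unchanged for $\alpha\ge2$ (Corollary~\ref{cor:covariant}). This gives the estimate for the cloner.

\item There are Hadamard channels of capacity $3\log k+O(1)$, with or without feedback, whose exponents at rate $3\log k+\Delta$ are
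\[
\Delta+O(1)\ \text{ without feedback},\qquad \Delta/2+O(1)\ \text{ with feedback},
\]
for all $0\le\Delta\le2\log k$ (Theorem~\ref{thm:example}). The codes without feedback may use arbitrary entangled inputs.

\item For every $\alpha>1$ there is a sequence of Hadamard channels for which any valid replacement of $\wt\chi_\alpha$ in \eqref{eq:DW} is at least $P_\alpha-o(1)$. It must also exceed the regularization of $\wt\chi_\alpha$ by an unbounded amount (Corollary~\ref{cor:tight}).
\end{enumerate}
Appendix~\ref{app:P} proves the properties of $P_\alpha$, and Appendix~\ref{app:moment} proves a random matrix estimate.

\section{Preliminaries}

\subsection{States and channels}

All systems are finite-dimensional and logarithms are to base two. A channel $\N$ from $A$ to $B$ has an isometry $V:A\to BE$ with $\N(\rho)=\Tr_EV\rho V^\dagger$. Its complement is $\N^c(\rho)=\Tr_BV\rho V^\dagger$. We write $d_B=\dim B$. Complex powers of a positive semidefinite operator are taken on its support. A channel is EB if its output is always separable from any reference system.

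\subsection{Classical feedback-assisted protocols}\label{sec:protocol}

We use the model of \cite{DW}. Alice has one of $L=2^{nR}$ equally likely messages and uses the channel $n$ times. Before each use, Bob may apply an instrument to everything he holds and send the outcome to Alice. Both have quantum memory, and they share no initial entanglement. We write $\ps$ for the average probability that Bob decodes correctly.

We may assume that Alice applies isometries, since she can keep what she would have discarded. We may also refine Bob's instruments so that each outcome has one Kraus operator, and refine his final measurement to have rank one. A run then has a transcript $y=(y_0,\dots,y_n)$, and Bob's guess is a function $\hat m(y)$.

In round $i$, Alice applies an isometry $W^i:A'_{i-1}\to A'_iA_i$ that depends on the message $m$ and on $y_0,\dots,y_{i-1}$. She sends $A_i$ through the channel. Bob applies an operator $D^i:B'_{i-1}B_i\to B'_i$ that depends on $y_0,\dots,y_i$ and satisfies $\sum_{y_i}D^{i\dagger}D^i=I$. The vector $D^0\in B_0'$ describes his initial preparation, and $A'_0$ and $B'_n$ are trivial. Define
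\begin{equation}
\ket{\Psi_{m,y}}=VW^n\cdots VW^1\in A'_nB^nE^n,\qquad \bra{\ell_y}=D^n\cdots D^0 .
\end{equation}
Then $\Psi_{m,y}$ is a unit vector and $\ell_y\in B^n$. Bob's operators commute with all later operators $W^i$ and $V$, so
\begin{equation}\label{eq:normal}
\sum_y\proj{\ell_y}=I_{B^n},\qquad
\ps=\frac1L\sum_y\bigl\|\langle\ell_y\ket{\Psi_{\hat m(y),y}}\bigr\|^2 .
\end{equation}
In particular we recover the dimension bound
\begin{equation}\label{eq:dim}
\ps\le \frac1L\sum_y\|\ell_y\|^2=\frac{\dim B^n}{L},
\end{equation}
which holds even if the channel changes from round to round.

We write $\Cf(\N)$ for the feedback-assisted capacity. The exponent $\scf(R)$ is the lower limit of $-\frac1n\log\sup\ps$, where the supremum is over $n$-round protocols of rate at least $R$. The exponent $\scz(R)$ is defined in the same way without feedback.

\subsection{R\'enyi quantities}

Throughout, $\alpha>1$ and
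\[
s=\alpha-1,\qquad \alpha'=\alpha/(\alpha-1).
\]
The sandwiched R\'enyi relative entropy \cite{MDSFT,WWY} is $\wt D_\alpha=\frac1s\log\wt Q_\alpha$, where
\[
\wt Q_\alpha(\rho\|\sigma)=\Tr\bigl[(\sigma^{-s/2\alpha}\rho\,\sigma^{-s/2\alpha})^\alpha\bigr].
\]
It is nondecreasing in $\alpha$ and obeys data processing \cite{MDSFT,FL}. By \cite[Lemma 3]{DW}, we may define the $\alpha$-Holevo information as $\wt\chi_\alpha(\N)=\inf_\sigma\sup_\rho\wt D_\alpha(\N(\rho)\|\sigma)$. Its regularization is $\wt\chi_\alpha^{\,\mathrm{reg}}(\N)=\sup_n\frac1n\wt\chi_\alpha(\N^{\otimes n})$. For every channel \cite{WWY,MO},
\begin{equation}\label{eq:MO}
\sup_{\alpha>1}\frac{R-\wt\chi_\alpha^{\,\mathrm{reg}}(\N)}{\alpha'}\le\scz(R)\le\sup_{\alpha>1}\frac{R-\wt\chi_\alpha(\N)}{\alpha'} .
\end{equation}
The smallest number that can replace $\wt\chi_\alpha(\N)$ in \eqref{eq:DW} is
\begin{equation}
\Cf_\alpha(\N)=\sup\Bigl\{R+\frac{\alpha'}{n}\log\ps\Bigr\},
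\end{equation}
where the supremum is over feedback protocols of all lengths and rates.

We write $H^{\min}_\alpha(\N)$ for the minimum output R\'enyi entropy and $H_1^{\min}(\N)$ for its von Neumann version. The Petz information radius of order two is
\[
\overline K_2(\N)=\log\inf_\sigma\max_\rho\Tr[\N(\rho)^2\sigma^{-1}].
\]

\section{A converse for Hadamard channels}

We need four lemmas. The first relates $P_\alpha$ to familiar quantities and is proved in Appendix~\ref{app:P}. The second bounds the probability of a measurement outcome using the state of the environment. The third provides a substitute for the powers of that state which can be built round by round. The fourth sums over transcripts.

\begin{lemma}\label{lem:P}
For every channel $\N$,
\[
P_\alpha(\N)\le\log d_B-H_\alpha^{\min}(\N),\qquad
\lim_{\alpha\searrow1}P_\alpha(\N)=\chi(\N),\qquad
\overline K_2(\N)\le P_2(\N)\le\overline K_2(\N)+2 .
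\]
If $\N$ is Hadamard, then $P_2(\N)=\lim_n\frac1n\overline K_2(\N^{\otimes n})$.
\end{lemma}

\begin{lemma}\label{lem:outcome}
Let $\Psi\in A'BE$ have a separable marginal $\Omega_{A'E}$. For $u\in B$, put $v=\langle u\ket\Psi\in A'E$. Then
\[
\|v\|^4\le\|u\|^2\,\bra v I_{A'}\otimes\Omega_E\ket v .
\]
\end{lemma}

\begin{proof}
Since $\proj u\le\|u\|^2I_B$, we have $\proj v\le\|u\|^2\Omega_{A'E}$. Separable operators satisfy the reduction criterion $\Omega_{A'E}\le I_{A'}\otimes\Omega_E$ \cite{HH}. Take the expectation in $v$.
\end{proof}

Now fix a Hadamard channel and a protocol. For given $m$ and $y$, let $\Omega^i$ be the marginal on $A'_iE^i$ of the vector $VW^i\cdots VW^1$. None of Bob's operators appear in this vector. Each $W^i$ is local to Alice and $\N^c$ is EB, so by induction $\Omega^i$ is separable across $A'_i:E^i$.

\begin{lemma}\label{lem:family}
There are entire operator-valued functions $X_0=1,X_1(z),\dots,X_n(z)$, where $X_i(z)$ maps an auxiliary space into $E^i$ and depends only on $m,y_0,\dots,y_{i-1}$, with the following properties.
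\begin{enumerate}
\item[(a)] $X_i(1)X_i(1)^\dagger=\Omega^i_{E^i}$.
\item[(b)] For $i\ge1$ and every $z$, there are input states $\omega_j$ and operators $F_j\ge0$ on $E^{i-1}$ such that
\[
X_i(z)X_i(z)^\dagger=\sum_jF_j\otimes\N^c(\omega_j)^{\operatorname{Re}z},\qquad
\sum_jF_j=X_{i-1}(z)X_{i-1}(z)^\dagger .
\]
\item[(c)] $\|X_i(z)\|\le1$ when $\operatorname{Re}z\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $X_{i-1}$ has been constructed, and write $X=X_{i-1}(1)$. By separability, the marginal of $W^i\Omega^{i-1}W^{i\dagger}$ on $E^{i-1}A_i$ is a finite sum $\sum_jG_j\otimes\omega_j$, where the $\omega_j$ are states, $G_j\ge0$ and $\sum_jG_j=XX^\dagger$.

Let $X^+$ be the Moore--Penrose inverse. The operators $X^+G_jX^{+\dagger}$ sum to the projector $X^+X$. Add the projector onto $\ker X$ to one of them. This gives operators $M_j\ge0$ with $\sum_jM_j=I$. Each $G_j$ is supported on the range of $X$, so $XM_jX^\dagger=G_j$. Define
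\[
X_i(z)=\sum_jX_{i-1}(z)M_j^{1/2}\otimes\N^c(\omega_j)^{z/2}\otimes\bra j .
\]
Then (b) holds with $F_j=X_{i-1}(z)M_jX_{i-1}(z)^\dagger$. At $z=1$ we have $F_j=G_j$, which gives (a). Property (c) follows from (b) by induction.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $\sigma>0$ be a state and $\Sigma=\sigma^{\otimes n}$. For every message $m$ and all real $\tau,\theta$,
\[
\sum_y\Bigl\|X_n(s+\mathrm i\tau)^\dagger\,\bra{\ell_y}\Sigma^{-s/2+\mathrm i\theta}\ket{\Psi_{m,y}}\Bigr\|^2\le Z_\alpha(\sigma)^n .
\]
\end{lemma}

\begin{proof}
Put $\wt V=\sigma^{-s/2+\mathrm i\theta}V$ and $\Xi_i=X_i(s+\mathrm i\tau)X_i(s+\mathrm i\tau)^\dagger$. Define vectors $\xi_0=D^0$ and $\xi_i=D^i\wt VW^i\xi_{i-1}$, and let
\[
c_i=\sum_{y_0,\dots,y_i}\bra{\xi_i}\Xi_i\ket{\xi_i}.
\]
Then $c_0=1$, and $c_n$ is the sum in the statement.

The operator $\Xi_i$ acts only on $E^i$ and does not depend on $y_i$. Summing over $y_i$ therefore removes $D^i$. By Lemma~\ref{lem:family}(b) and \eqref{eq:P},
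\[
\wt V^\dagger\Xi_i\wt V=\sum_jF_j\otimes V^\dagger\bigl(\sigma^{-s}\otimes\N^c(\omega_j)^s\bigr)V\le Z_\alpha(\sigma)\,\Xi_{i-1}\otimes I_{A_i}.
\]
Since $W^i$ is an isometry on Alice's systems, $c_i\le Z_\alpha(\sigma)c_{i-1}$.
\end{proof}

We can now prove the converse.

\begin{theorem}\label{thm:converse}
Let $\N$ be a Hadamard channel and let $\alpha\ge2$. Every $n$-round protocol of rate $R$ over $\N$ with classical feedback satisfies
\begin{equation}\label{eq:main}
\ps\le2^{-n\frac{\alpha-1}{\alpha}\left(R-P_\alpha(\N)\right)} .
\end{equation}
That is, $\Cf_\alpha(\N)\le P_\alpha(\N)$.
\end{theorem}

\begin{proof}
Fix $\sigma>0$ and let $\sigma^{\otimes n}=\sum_\lambda\lambda\Pi_\lambda$ be the spectral decomposition. It has $\nu\le(n+1)^{d_B}$ distinct eigenvalues. Put $v_{m,y,\lambda}=\bra{\ell_y}\Pi_\lambda\ket{\Psi_{m,y}}$. Average Lemma~\ref{lem:sum} over $\theta\in[-\Theta,\Theta]$ and let $\Theta\to\infty$. The cross terms between different eigenvalues vanish, leaving
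\begin{equation}\label{eq:diag}
\sum_{y,\lambda}\lambda^{-s}\bigl\|X_n(s+\mathrm i\tau)^\dagger v_{m,y,\lambda}\bigr\|^2\le Z_\alpha(\sigma)^n .
\end{equation}

Since $s\ge1$, the point $z=1$ lies in the strip $0\le\operatorname{Re}z\le s$. This is the only use of the assumption $\alpha\ge2$. Hirschman's form of the three-lines theorem \cite{Hir} gives a probability measure $\mu$ on $\mathbb R$, depending only on $s$, such that
\[
\log|f(1)|\le\Bigl(1-\frac1s\Bigr)\log\sup_\tau|f(\mathrm i\tau)|+\frac1s\int\log|f(s+\mathrm i\tau)|\,d\mu(\tau)
\]
for every entire $f$ that is bounded on the strip. For $s=1$, take $\mu$ to be the point mass at $0$. Apply this to $f(z)=\bra vX_n(z)\ket w$, where the unit vector $w$ maximizes $|f(1)|$. Lemma~\ref{lem:family}(a),(c) and Jensen's inequality give, for every $v\in A_n'E^n$,
\begin{equation}\label{eq:interp}
\bra v\Omega^n_{E^n}\ket v^{s}\le\|v\|^{2s-2}\int\bigl\|X_n(s+\mathrm i\tau)^\dagger v\bigr\|^2d\mu(\tau).
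\end{equation}
Define
\[
a_{y,\lambda}=\lambda\|\Pi_\lambda\ell_y\|^2,\qquad
b_{m,y,\lambda}=\lambda^{-s}\int\bigl\|X_n(s+\mathrm i\tau)^\dagger v_{m,y,\lambda}\bigr\|^2d\mu(\tau).
\]
Apply Lemma~\ref{lem:outcome} with $u=\Pi_\lambda\ell_y$, raise it to the power $s$, and use \eqref{eq:interp}. The result is
\[
\|v_{m,y,\lambda}\|^{2\alpha}\le a_{y,\lambda}^{\,s}\,b_{m,y,\lambda}.
\]
By \eqref{eq:normal}, $\sum_{y,\lambda}a_{y,\lambda}=\Tr\sigma^{\otimes n}=1$. By \eqref{eq:diag}, $\sum_{m,y,\lambda}b_{m,y,\lambda}\le LZ_\alpha(\sigma)^n$. The Cauchy--Schwarz and H\"older inequalities now give
\[
L\ps\le\nu\sum_{y,\lambda}\|v_{\hat m(y),y,\lambda}\|^2
\le\nu\sum_{y,\lambda}a_{y,\lambda}^{1/\alpha'}\,b_{\hat m(y),y,\lambda}^{1/\alpha}
\le(n+1)^{d_B}\bigl(LZ_\alpha(\sigma)^n\bigr)^{1/\alpha}.
\]
To remove the polynomial factor, apply this to $r$ independent runs of the protocol, which have $L^r$ messages and success probability $\ps^r$. Take $r$th roots and let $r\to\infty$. Taking the infimum over $\sigma$ yields \eqref{eq:main}.
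\end{proof}

Call $\N$ \emph{irreducibly covariant} if it is covariant under a compact group that acts irreducibly on $B$.

\begin{corollary}\label{cor:covariant}
Let $\N$ be a Hadamard channel. At every rate above $P_2(\N)$, the success probability with feedback decays exponentially, so $\Cf(\N)\le P_2(\N)$.

If $\N$ is also irreducibly covariant, then \eqref{eq:DW} holds for all $\alpha\ge2$, and
\[
0\le \Cf(\N)-\chi(\N)\le H_1^{\min}(\N)-H_2^{\min}(\N).
\]
In this case $\scf(R)=\scz(R)$ whenever the supremum on the right of \eqref{eq:MO} can be restricted to $\alpha\ge2$.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:converse} with $\alpha=2$. For an irreducibly covariant channel, averaging $\sigma$ over the group shows that $\wt\chi_\alpha=\log d_B-H_\alpha^{\min}$ and $\chi=\log d_B-H_1^{\min}$. Hence $P_\alpha\le\wt\chi_\alpha$ by Lemma~\ref{lem:P}. The last claim follows from $\scf\le\scz$ and \eqref{eq:MO}.
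\end{proof}

As an example, consider the universal cloner $\rho\mapsto\frac2{d+1}\Pi(\rho\otimes I)\Pi$, where $\Pi$ projects onto the symmetric subspace of $\mathbb C^d\otimes\mathbb C^d$. It is irreducibly covariant, and its complement $\rho\mapsto(I+\rho^T)/(d+1)$ is EB. Every pure input gives an output with the $d$ nonzero eigenvalues $(2,1,\dots,1)/(d+1)$. Thus
\begin{equation}
\log\frac d2+\frac2{d+1}=\chi\le\Cf\le\log\frac d2+\log\frac{d+3}{d+1}<\chi+\frac{0.89}{d+1}.
\end{equation}
For comparison, the bound of \cite{Wformation} is at least the entanglement of formation of the Choi state. Every pure state in the support of that state has Schmidt spectrum $(2,1,\dots,1)/(d+1)$. So that bound is at least $\log(d+1)-\frac2{d+1}=\chi+1-O(1/d)$.

\section{Hadamard channels on which feedback helps}

Fix integers $k\ge2$ and $t\ge1$, and put $p=1/(k+1)$. Let $\{q_j,U_j\}$ be a finite ensemble of unitaries on $\mathbb C^k\otimes\mathbb C^k$ such that $U^{\otimes k}\otimes\overline U^{\otimes k}$ has the same mean as under Haar measure. Such an ensemble exists by Carath\'eodory's theorem.

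The input of the channel $\N_{k,t}$ consists of a register of dimension $k^{t+2}$ and three $k$-dimensional systems $S_0,S_1,S_2$. The channel measures the register and obtains a label $x$. It draws $j$ with probability $q_j$, tells $j$ to Bob, and applies $U_j$ to $S_1S_2$. It then applies the isometry
\begin{equation}\label{eq:Vx}
V_x\ket\psi=\sqrt{1-p}\;\ket\psi_{S_0S_1S_2}\ket\Phi_{S_3\hat E}\ \oplus\ \sqrt p\;\ket\psi_{S_0S_1\hat E}\ket x ,
\end{equation}
where $\Phi$ is maximally entangled of rank $k$. The environment keeps $x$, $j$ and the $k$-dimensional system $\hat E$.

The direct sum is on Bob's side only. Apart from $j$, he holds a \emph{common} block of dimension $k^4$ and a \emph{rare} block of dimension $k^{t+4}$. The environment gets no flag for the block. Let $\N^{\rm com}$ and $\N^{\rm rare}$ be the channels obtained by setting $p=0$ and $p=1$ in \eqref{eq:Vx}.

Two ingredients here are borrowed. The rare branch is a retro-correctable channel in the spirit of \cite{BDSS,SS}. A rare event that reveals a long classical label also appears in Shor's channel extension \cite{Shor}.

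We need two lemmas to bound codes without feedback. The first is proved in Appendix~\ref{app:moment}. Its use follows the second-moment argument of \cite{SS}.

\begin{lemma}\label{lem:moment}
Let $\rho$ be a state on $(S_1S_2)^{r}F$, with $F$ arbitrary. Let $\mathbf U$ be a tensor product of $r$ independent samples from $\{q_j,U_j\}$. Then
\[
\E\Tr\Bigl[\bigl(\Tr_{S_2^r}\mathbf U\rho\mathbf U^\dagger\bigr)^k\Bigr]\le\bigl(10^kk^{1-k}\bigr)^r .
\]
\end{lemma}

\begin{lemma}\label{lem:sandwiched}
For $1<\alpha\le k$,
\[
\wt\chi^{\,\mathrm{reg}}_\alpha(\N_{k,t})\le\bigl(3+\max\{0,t-\alpha'\}\bigr)\log k+2\alpha'+7 .
\]
\end{lemma}

\begin{proof}
For $\Gamma\subseteq\{1,\dots,n\}$, let $\N_\Gamma$ use $\N^{\rm rare}$ in the rounds of $\Gamma$ and $\N^{\rm com}$ in the others. Put $w_\Gamma=p^{|\Gamma|}(1-p)^{n-|\Gamma|}$. Dephasing the two blocks amounts to applying a relative sign with probability $1/2$. Therefore
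\begin{equation}\label{eq:pinch}
2\bigl[(1-p)\N^{\rm com}+p\,\N^{\rm rare}\bigr]-\N_{k,t}\quad\text{is completely positive.}
\end{equation}
Let $\sigma^{\rm com}$ and $\sigma^{\rm rare}$ be $\sum_jq_j\proj j$ tensored with the maximally mixed state of the respective block. Let $\sigma_\Gamma$ be their product according to $\Gamma$.

Write $r=|\Gamma|$. The channel $\N_\Gamma$ is a post-processing of $r$ copies of
\[
\rho\mapsto\sum_jq_j\proj j\otimes\Tr_{S_2}U_j\rho U_j^\dagger
\]
together with a noiseless quantum channel of dimension $d_F=k^{3n+tr}$. The noiseless channel carries $S_0S_1S_2$ in the common rounds, and $S_0$ and the label register in the rare rounds. The post-processing produces $\sigma_\Gamma$ from independent flags $j$ and the maximally mixed state of dimension $d_Fk^r$. By data processing and Lemma~\ref{lem:moment}, every input $\rho$ satisfies
\[
\wt Q_k(\N_\Gamma(\rho)\|\sigma_\Gamma)\le(d_Fk^r)^{k-1}\bigl(10^kk^{1-k}\bigr)^r=d_F^{\,k-1}10^{kr}.
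\]
As $\alpha\le k$ and $\frac k{k-1}\log10<7$, it follows that $\wt D_\alpha(\N_\Gamma(\rho)\|\sigma_\Gamma)\le(3n+tr)\log k+7r$.

Take $\sigma=\frac12(\sigma^{\rm com}+\sigma^{\rm rare})$. The function $\wt Q_\alpha$ is monotone in its first argument and additive over orthogonal blocks. Using \eqref{eq:pinch} and $w_\Gamma\le k^{-|\Gamma|}$, we get
\begin{align*}
\wt Q_\alpha\bigl(\N_{k,t}^{\otimes n}(\rho)\|\sigma^{\otimes n}\bigr)
&\le2^{n(\alpha+s)}\sum_\Gamma w_\Gamma^\alpha\,\wt Q_\alpha(\N_\Gamma(\rho)\|\sigma_\Gamma)\\
&\le\Bigl[2^{\alpha+s}k^{3s}\bigl(1+2^{7s}k^{ts-\alpha}\bigr)\Bigr]^n
\le\Bigl[2^{2\alpha+7s}\,k^{3s+\max\{0,ts-\alpha\}}\Bigr]^n .
\end{align*}
Take logarithms and divide by $ns$.
\end{proof}

\begin{theorem}\label{thm:example}
The channel $\N_{k,t}$ is Hadamard, and
\[
3\log k-2\le\chi(\N_{k,t})\le\Cf(\N_{k,t})\le3\log k+2t+2 .
\]
For $R=3\log k+\Delta$ with $0\le\Delta\le(t+1)\log k$, its exponents satisfy
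\begin{equation}
\Bigl|\scz(R)-\max\Bigl\{\frac\Delta t,\ \Delta-(t-1)\log k\Bigr\}\Bigr|\le11,
\qquad
\Bigl|\scf(R)-\frac\Delta{t+1}\Bigr|\le2 .
\end{equation}
\end{theorem}

\begin{proof}
\emph{The Hadamard property.} For an input $\omega$, put $\omega_{x,j}=\Tr_{S_0S_1}[U_j\bra x\omega\ket xU_j^\dagger]$. By \eqref{eq:Vx},
\begin{equation}\label{eq:comp}
\N_{k,t}^c(\omega)=\sum_{x,j}q_j\proj{x,j}\otimes\mathcal D(\omega_{x,j}),\qquad
\mathcal D(Y)=\frac{Y+(\Tr Y)I}{k+1}=k\int\bra\phi Y\ket\phi\,\proj\phi\,d\phi ,
\end{equation}
where $d\phi$ is the uniform measure on unit vectors. The channel $\mathcal D$ measures and prepares, so $\N^c_{k,t}$ is EB.

\emph{Protocols.} In every round Bob measures which block he has received. The outcome is rare with probability $p$, whatever the input. In a common round he can undo $U_j$ and read $3\log k$ bits. So $\N_{k,t}$ simulates an erasure channel, and $\chi\ge3(1-p)\log k\ge3\log k-2$.

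The parties now bet that the first $r$ rounds are rare and the rest are common. They win the bet with probability
\begin{equation}\label{eq:bet}
p^r(1-p)^{n-r}=k^{-r}(1+1/k)^{-n}.
\end{equation}
Without feedback, a rare round carries $(t+3)\log k$ bits in $x$ and $S_0$. When the bet is won, Bob receives $(3n+tr)\log k$ bits. Any further bits can be guessed, at the cost of a factor $1/2$ each. Taking $r=\min\{n,\lceil n\Delta/(t\log k)\rceil\}$ gives
\[
\scz(R)\le\max\{\Delta/t,\ \Delta-(t-1)\log k\}+1 .
\]

With feedback, in each of the first $r$ rounds Alice feeds half of a maximally entangled state of rank $k^2$ into $S_1S_2$. Bob reports $j$, and Alice applies $\overline U_j$ to the half she kept. This cancels $U_j$. If the round was rare, Bob's system $S_1$ is now maximally entangled with a known subsystem of Alice's memory. In the next round they use this pair for superdense coding through $S_0$. When the bet is won, Bob therefore receives at least
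\begin{equation}\label{eq:bits}
\bigl(3n+(t+1)r-1\bigr)\log k
\end{equation}
bits. Take $r=\lceil n\Delta/((t+1)\log k)\rceil$ and guess the at most $\log k$ missing bits. This gives $\scf(R)\le\Delta/(t+1)+1$.

\emph{Converse without feedback.} Combine \eqref{eq:MO} with Lemma~\ref{lem:sandwiched}. Put $\delta=\Delta-(t-1)\log k$, so that $\delta\le2\log k$. The choice $\alpha=k$ gives
\[
\scz(R)\ge(1-1/k)\delta-9\ge\delta-11 .
\]
This suffices when $t=1$. When $t\ge2$, the choice $\alpha'=t$ has $\alpha\le2\le k$ and gives $\scz(R)\ge\Delta/t-9$.

\emph{Converse with feedback.} By \eqref{eq:pinch}, $\ps\le2^n\sum_\Gamma w_\Gamma\,\ps(\Gamma)$. Here $\ps(\Gamma)$ is the success probability of the same protocol when exactly the rounds in $\Gamma$ are rare. Fix $\Gamma$ and the values of $j$. Bob could prepare the maximally mixed system $S_3$ himself, so the channels have effective output dimensions $k^3$ and $k^{t+4}$. By \eqref{eq:dim},
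\[
\ps(\Gamma)\le\min\bigl\{1,\ k^{(t+1)|\Gamma|}2^{-n\Delta}\bigr\}\le k^{|\Gamma|}\,2^{-n\Delta/(t+1)} .
\]
Since $\sum_\Gamma w_\Gamma k^{|\Gamma|}=(1-p+pk)^n\le2^n$, we obtain $\scf(R)\ge\Delta/(t+1)-2$. This argument works for every $\Delta\ge0$, so it also gives the upper bound on $\Cf$.
\end{proof}

For $t=1$, the two exponents are $\Delta$ and $\Delta/2$, up to constants. Larger values of $t$ let us test the converse at each order separately.

\begin{corollary}\label{cor:tight}
Fix $\alpha>1$ and an integer $t\ge\alpha'$. As $k\to\infty$,
\[
\Cf_\alpha(\N_{k,t})\ge P_\alpha(\N_{k,t})-o(1),\qquad
\Cf_\alpha(\N_{k,t})\ge\wt\chi_\alpha^{\,\mathrm{reg}}(\N_{k,t})+\log k-O(1).
\]
Thus \eqref{eq:DW} fails at order $\alpha$ for some Hadamard channel, even after regularization. If $\alpha\ge2$, then $P_\alpha(\N_{k,t})-\Cf_\alpha(\N_{k,t})\to0$.
\end{corollary}

\begin{proof}
Take $r=n\to\infty$ in \eqref{eq:bet} and \eqref{eq:bits}. This shows that
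\begin{equation}\label{eq:lower}
\Cf_\alpha\ge(t+4)\log k-\alpha'\log(k+1)=(t+4-\alpha')\log k-o(1).
\end{equation}
Lemma~\ref{lem:sandwiched} then gives the second inequality.

To bound $P_\alpha$, take $\sigma=\varepsilon\sigma^{\rm com}+(1-\varepsilon)\sigma^{\rm rare}$. By \eqref{eq:comp}, $\mathcal D(\omega_{x,j})\le k^{-1}(1+\|\omega_{x,j}\|_2)I$. A Haar-random pure state on $\mathbb C^k\otimes\mathbb C^k$ has mean reduced purity $2k/(k^2+1)$ \cite{Lub}. By convexity, $\sum_jq_j\|\omega_{x,j}\|_2\le\sqrt{2/k}$ for every $x$. Also $(1+a)^s\le1+2^sa$ for $0\le a\le1$. Bob and the environment hold the same $j$, so the factors $q_j^{-s}$ and $q_j^{s}$ in \eqref{eq:P} cancel. Therefore
\begin{equation}\label{eq:Zex}
Z_\alpha(\sigma)\le\bigl(1+2^s\sqrt{2/k}\bigr)\,k^{-s}\left[\Bigl(\frac{k^4}{\varepsilon}\Bigr)^{s}+\frac1k\Bigl(\frac{k^{t+4}}{1-\varepsilon}\Bigr)^{s}\right].
\end{equation}
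Put $\varepsilon=k^{-1/2}$. Since $ts-1\ge s$, the first term in brackets is negligible compared with the second. Hence
\[
P_\alpha\le(t+3-1/s)\log k+o(1)=(t+4-\alpha')\log k+o(1).
\]
With \eqref{eq:lower}, this proves the first inequality. The last claim follows from Theorem~\ref{thm:converse}.
\end{proof}

Theorem~\ref{thm:converse} also explains the factor of two. Guessing gives $\scz(R)\le R-\chi(\N)$ for $R\ge\chi(\N)$. So at these rates every Hadamard channel satisfies
\begin{equation}\label{eq:half}
\scf(R)\ge\tfrac12\scz(R)-\tfrac12\bigl(P_2(\N)-\chi(\N)\bigr).
\end{equation}
For $\N_{k,1}$, inequality \eqref{eq:Zex} with $\varepsilon=1/2$ gives $P_2\le3\log k+4$, so $P_2-\chi\le6$. The coefficient $\frac12$ of $\scz(R)$ in \eqref{eq:half} therefore cannot be increased.

\section{Conclusion}

For EB channels, the sandwiched R\'enyi information governs communication above capacity both with and without feedback. For Hadamard channels, feedback can raise the relevant quantity to one of Petz type. At orders $\alpha\ge2$ it can raise it no further.

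We have not proved Theorem~\ref{thm:converse} for $1<\alpha<2$. In that range the point $z=1$ lies outside the strip used in \eqref{eq:interp}. Since $P_\alpha\to\chi$ as $\alpha\searrow1$, such an extension would show that $\Cf=\chi$ for every Hadamard channel, with a strong converse. That part of Ding and Wilde's question remains open, and our examples do not decide it. They do show that a proof cannot go through \eqref{eq:DW} for all Hadamard channels at any fixed order, with or without regularization.

\appendix

\section{Proof of Lemma~\ref{lem:P}}\label{app:P}

\emph{The entropy bound.} Take $\sigma=I/d_B$. By H\"older's inequality,
\[
\Tr[\N^c(\rho)\N^c(\omega)^s]\le\max_\phi\Tr\N^c(\phi)^\alpha .
\]
The maximum is attained at a pure state $\phi$, for which $\N^c(\phi)$ and $\N(\phi)$ have the same nonzero eigenvalues.

\emph{The limit.} Fix $\sigma>0$ and put $Y=\sigma^{-1}\otimes\N^c(\omega)$. The function $\frac1s\log\Tr[Y^sV\rho V^\dagger]$ is nondecreasing in $s$ and upper semicontinuous in $(\rho,\omega)$. By compactness, its limit as $s\searrow0$ commutes with the maximum over $(\rho,\omega)$. That limit is
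\[
-\Tr[\N(\rho)\log\sigma]+\Tr[\N^c(\rho)\log\N^c(\omega)],
\]
which is largest at $\omega=\rho$. It is then convex in $\rho$, and at pure states it equals $D(\N(\rho)\|\sigma)$. Hence $\inf_{\alpha>1}P_\alpha=\inf_\sigma\max_\rho D(\N(\rho)\|\sigma)=\chi(\N)$ \cite{SW}.

\emph{Order two.} For $\alpha=2$ the trace in \eqref{eq:P} is bilinear, so it is maximized at pure states $a$ and $b$. Write $V\ket a$ as a matrix $K_a$ with rows indexed by $B$ and columns by $E$. The trace equals $\Tr[K_a^\dagger\sigma^{-1}K_aK_b^\dagger K_b]$, and $K_aK_b^\dagger=\N(\ket a\bra b)$. So
\begin{equation}\label{eq:Z2}
Z_2(\sigma)=\max_{a,b}\bigl\|\sigma^{-1/2}\N(\ket a\bra b)\bigr\|_2^2 .
\end{equation}
Restricting to $a=b$ gives $\overline K_2\le P_2$, because the maximum defining $\overline K_2$ is attained at a pure state. Conversely,
\[
\ket a\bra b=\tfrac14\sum_{j=0}^3\mathrm i^j\proj{a+\mathrm i^jb},\qquad \tfrac14\sum_{j=0}^3\|a+\mathrm i^jb\|^2=2 .
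\]
The triangle inequality in \eqref{eq:Z2} now gives $P_2\le\overline K_2+2$.

\emph{Regularization.} By the last two inequalities, it suffices to show that $P_2(\N^{\otimes n})=nP_2(\N)$ for Hadamard $\N$. Since $\N^c$ is EB, every output of $(\N^c)^{\otimes n}$ has the form $\sum_jG_j\otimes\N^c(\omega_j)$, where $G_j\ge0$ and $\sum_jG_j$ is an output of $(\N^c)^{\otimes(n-1)}$. Induction as in Lemma~\ref{lem:sum} gives $Z_2(\sigma^{\otimes n})\le Z_2(\sigma)^n$.

For the reverse inequality, let $\mathcal Y$ be the convex hull of the operators $\N(\ket a\bra b)\N(\ket b\bra a)$. By \eqref{eq:Z2} and Sion's minimax theorem,
\[
2^{P_2(\N)}=\max_{Y\in\mathcal Y}\inf_\sigma\Tr[\sigma^{-1}Y]=\max_{Y\in\mathcal Y}\bigl(\Tr\sqrt Y\bigr)^2 .
\]
If $Y\in\mathcal Y$, then $Y^{\otimes n}$ lies in the corresponding set for $\N^{\otimes n}$. \qed

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

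By convexity we may take $\rho=\proj\psi$. For matrices $G_1,\dots,G_r$ on $S_1S_2$, regard $(G_1\otimes\dots\otimes G_r)\ket\psi$ as a matrix with rows indexed by $S_1^rF$ and columns by $S_2^r$. Let $f(G_1,\dots,G_r)$ be the $2k$th power of its Schatten $2k$-norm. The quantity to be bounded is $\E f(U_1,\dots,U_r)$ for independent samples $U_i$. As $f$ has degree $k$ in each matrix and in its conjugate, we may take the $U_i$ to be Haar distributed.

We use the standard comparison with Gaussian matrices \cite{MP}. Let $G$ be a $k^2\times k^2$ matrix of independent centered complex Gaussians of variance $k^{-2}$. In the polar decomposition $G=U|G|$, the unitary $U$ is Haar distributed and independent of $|G|$, and $\E|G|=cI$ for some $c>0$. The mean normalized traces of $|G|^2$ and $|G|^4$ are $1$ and $2$. H\"older's inequality gives $1\le c^{2/3}2^{1/3}$, so $c^2\ge1/2$. Conditional on the $U_i$, the mean of $G_1\otimes\dots\otimes G_r$ is $c^r\,U_1\otimes\dots\otimes U_r$. By Jensen's inequality,
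\begin{equation}\label{eq:gauss}
\E f(U_1,\dots,U_r)\le2^{kr}\,\E f(G_1,\dots,G_r).
\end{equation}

Let $\gamma$ be the cyclic shift of $k$ tensor copies. Then
\[
\E f(G_1,\dots,G_r)=\bra\psi^{\otimes k}\,T^{\otimes r}\otimes\gamma_F\,\ket\psi^{\otimes k}\le\|T\|^r,\qquad
T=\E\,G^{\dagger\otimes k}(\gamma_{S_1}\otimes I_{S_2})G^{\otimes k}.
\]
Write $\#\pi$ for the number of cycles of a permutation $\pi$ of the $k$ copies. Wick's formula gives
\[
T=k^{-2k}\sum_\pi k^{\#(\gamma\pi^{-1})+\#\pi}\,\pi_{S_1S_2}.
\]
By Wick's formula again, $\sum_\pi k^{\#(\gamma\pi^{-1})+\#\pi}=m_k$. Here $m_a=\E\Tr(Y^\dagger Y)^a$, and $Y$ is a $k\times k$ matrix of standard complex Gaussians. So $\|T\|\le k^{-2k}m_k$.

These moments satisfy $m_0=k$, $m_1=k^2$ and the recursion \cite[Theorem 8.2]{HT}
\[
(a+2)\,m_{a+1}=2k(2a+1)\,m_a+(a-1)a^2\,m_{a-1}\qquad(a\ge1).
\]
For $a\le k$ this implies $m_{a+1}\le4k\,m_a+k^2m_{a-1}$, so by induction $m_k\le k(5k)^k$. Thus $\|T\|\le5^kk^{1-k}$, and \eqref{eq:gauss} completes the proof. \qed

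\end{document}
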